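\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\np}{M^{-\frac{2\beta}{2\beta+1}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Minimax Rates for Learning Attention-Style Interactions from Dependent Tokens in Arbitrary Dimension}
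\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how dependence between tokens affects the learning of an attention-style interaction $\phi(x^\top Ay)$ from $M$ sequences. The activation $\phi$ is unknown and $\beta$-H\"older with $\beta\ge1$, and $A$ is an unknown $d\times d$ matrix of rank at most $r$ and bounded operator norm. Dependence is known not to affect the rate when $rd$ is small. We show that in high dimension it sets the rate, through the canonical correlations of a pair of tokens. If these are bounded by an arbitrary sequence $1=s_1\ge s_2\ge\cdots$, then for fixed context length and $d\ge\sqrt{M/r}$ the worst-case minimax risk is, up to constants,
\[
\inf_{0<t\le1}\Big\{t+\frac1M\min\Big(\frac rt,\ \frac1{t^2}\sum_{k\le r:\ s_k>t}s_k^2\Big)\Big\}.
\]
For smaller $d$ we determine the risk up to one logarithm. Learning uniformly in dimension and rank is possible if and only if $s_k\to0$, and dependence leaves this uniform rate unchanged if and only if $\sum_ks_k^2<\infty$. We also show that, under arbitrarily weak dependence, lengthening the context can make learning impossible.
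\end{abstract}

\section{Introduction}
An attention head \citep{vaswani} compares two tokens through a bilinear score and passes the score through a nonlinearity. Tokens from the same sequence are dependent, since they share a subject, a style or a scene. A statistical theory of attention should therefore say what this dependence costs.

\citet{zucker25} model a head as an interacting particle system (IPS) and estimate its pairwise interaction from averaged outputs. They obtain the rate $\np$, up to logarithms, provided that $rd\le(M/\log M)^{1/(2\beta+1)}$. They allow dependent tokens, and the strength of the dependence does not appear in their bounds. Their restriction on $rd$, however, is severe. For $\beta=1$, $r=64$ and $d=1024$, it requires more than $10^{15}$ sequences.

In this paper we remove the restriction and ask: \emph{when does dependence between tokens make the interaction harder to learn, and which feature of the dependence is responsible?} The answer is the spectrum of the token co-occurrence operator. Tokens of bounded norm can spread over many directions, and a matrix of bounded operator norm can act freely on all of them. Under independence, two tokens seldom lie in directions that the matrix couples, so most of this freedom is invisible. Dependence makes such encounters frequent. At squared error $t$, a canonical correlation $s_k>t$ exposes about $(s_k/t)^2$ parameters of $A$, and smaller correlations can be ignored.

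Our contributions are as follows.
\begin{itemize}[leftmargin=8mm]
\item We prove upper and lower bounds on the minimax risk for all $M$, $d$, $r$ and every correlation profile (Theorems \ref{thm:upper} and \ref{thm:lower}). For fixed context length they match up to constants when $d\ge\sqrt{M/r}$, and up to $\log M$ otherwise. Only the first $r$ canonical correlations enter. Not knowing the token law costs at most one logarithm (Theorem \ref{thm:unknown}).
\item We obtain exact criteria for learning uniformly in dimension and rank (Corollary \ref{cor:rates}). For the power law $s_k=k^{-a}$ there is a transition at $a=1/2$. The rate is $M^{-a/(a+1)}$ below it, $(\log M/M)^{1/3}$ at it, and $M^{-1/3}$ above it.
\item We construct nearly independent token laws under which the risk is $O(M^{-1/2})$ with two tokens per sequence, but of constant order with long sequences (Theorem \ref{thm:long}). Thus no upper bound of our form can be uniform in the context length.
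\end{itemize}

\subsection{Related works}
\textbf{Inference in attention-style models.} The closest work is \citet{zucker25}. Without the restriction on $rd$, their upper bound has an additional term of order $rd/M$, up to logarithms, which is absent from their lower bound. \citet{zucker26} treat several heads with value matrices. Their bounds match when matrix estimation is negligible, and they leave a gap in the dependence on dimension. Both papers use a coercivity inequality from the IPS literature; see \citet{wang}. In both, dependence is an admissible feature of the design and does not enter the rate.

\textbf{Norm-based generalization bounds.} \citet{edelman}, \citet{trauger}, \citet{li} and \citet{sakai} bound covering numbers of attention layers under entrywise, mixed-norm, rank or Schatten constraints. Such bounds use the size of the inputs and not their dependence. An operator-norm constraint alone does not in general give width-free uniform convergence \citep{vardi}. The term $r/t$ in our rate is the classical entropy of a Euclidean ball of linear predictors; see, e.g., \citet{zhang}. It is also known that a product structure on pairs can make learning easier \citep{livni,coregliano}. Our subject is the range between independence and arbitrary dependence.

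\textbf{Spectral measures of dependence.} Canonical correlations of a bivariate law are classical \citep{lancaster,renyi}. Splitting this spectrum at a threshold, in order to compare correlated pairs with independent pairs, is the idea behind the threshold-rank arguments of \citet{barak}. The quarter-power weighting in our entropy bound comes from quantum $\chi^2$-divergences and their data processing inequalities \citep{temme}; see \citet{beigi} for related inequalities for correlation spectra. Our lower bound uses the theorem of \citet{mss} and a fourth-moment truncation of singular values as in \citet{haagerup}. The passage from entropy to risk is standard \citep{yang}.

\paragraph{Notation.} The constants $c,C>0$ depend only on the parameters $\beta,L,B_\phi,\sigma_\eta,c_\eta$ introduced below. They never depend on $M,N,d,r$ or the token law. We write $|\cdot|$ for the Euclidean norm, $\langle A,B\rangle=\Tr(A^\top B)$, $[n]=\{1,\dots,n\}$, and $\one$ for the all-ones vector.

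\section{Problem formulation}
\paragraph{Model setup and learning task.} Let $N\ge2$ and $2\le r\le d$. As in \citet{zucker25}, we observe $M$ independent copies $(X^m,Y^m)$ of tokens $X_1,\dots,X_N\in\mathcal C_d:=[0,1]^d/\sqrt d$ and outputs
\begin{equation}\label{eq:model}
Y_i=R_{g_\star}[X]_i+\eta_i,\qquad R_g[X]_i:=\frac1{N-1}\sum_{j\ne i}g(X_i,X_j).
\end{equation}
The target is $g_\star(x,y)=\phi_\star(x^\top A_\star y)$. In a self-attention layer, $A_\star$ is the product of the query and key matrices, and $r$ is the head dimension. Errors are measured in $L^2_\rho$, where the exploration measure $\rho$ is the law of $(X_1,X_2)$. We write $\mu$ for the law of $X_1$. Note that $|X_i|\le1$.

\paragraph{Goal of this study.} We seek the minimax risk as a function of $M$, $d$, $r$ and the dependence between the two coordinates of $\rho$.

\subsection{Assumptions on the data distribution}
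\begin{assumption}[Data distribution]\label{as:data}
The token law $P$ satisfies:
\begin{enumerate}[label=$(\mathrm{A\arabic*})$]
\item The tokens are i.i.d.\ conditionally on a latent variable $Z$, called the topic.
\item The measure $\rho$ has a continuous density.
\end{enumerate}
\end{assumption}
These conditions imply those of \citet{zucker25}. Our upper bounds do not use (A2), so they also cover finite vocabularies.

\begin{assumption}[Noise distribution]\label{as:noise}
The vector $\eta$ is centered and independent of the tokens and the topic. Moreover:
\begin{enumerate}[label=$(\mathrm{B\arabic*})$]
\item $\E\exp(\eta_i^2/\sigma_\eta^2)\le2$ for each $i$.
\item Its density satisfies $\int p_\eta(u)\log\frac{p_\eta(u)}{p_\eta(u+v)}\,du\le c_\eta|v|^2$ for all $v\in\R^N$.
\end{enumerate}
\end{assumption}

\begin{definition}[Canonical correlations]
The co-occurrence operator on $L^2_\mu$ is $Sf(x)=\E[f(X_2)\mid X_1=x]$. The canonical correlations of $P$ are
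\[
s_k(P):=\inf_{\operatorname{codim}V\le k-1}\ \sup_{f\in V,\ \|f\|\le1}\langle f,Sf\rangle,\qquad k\ge1.
\]
A \emph{profile} is a sequence $\bs=(s_k)$ with $1=s_1\ge s_2\ge\dots\ge0$. The class $\cP_d(\bs)$ consists of the laws that satisfy Assumption \ref{as:data} and $s_k(P)\le s_k$ for all $k$.
\end{definition}
By (A1),
\begin{equation}\label{eq:S}
\langle f,Sf\rangle=\E\big(\E[f(X_1)\mid Z]\big)^2,
\end{equation}
so $0\preceq S\preceq I$ and $s_1(P)=1$. The number $s_2(P)$ is the maximal correlation of two tokens, and $\sum_{k\ge2}s_k(P)^2=\chi^2(\rho\,\|\,\mu\otimes\mu)$. For a finite vocabulary, the $s_k(P)$ are the eigenvalues of the matrix $\rho(x,y)/\sqrt{\mu(x)\mu(y)}$. If $Z$ takes $K$ values, then $s_{K+1}(P)=0$.

\subsection{Function classes and the rate}
\begin{definition}[Target function class]
Fix $\beta\ge1$ and $L,B_\phi>0$, and let $l=\lceil\beta\rceil-1$. Let $\Phi$ be the set of $\phi:[-1,1]\to[-B_\phi,B_\phi]$ with $|\phi^{(l)}(u)-\phi^{(l)}(v)|\le L|u-v|^{\beta-l}$. Define
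\begin{align*}
\cA_d(r)&:=\{A\in\R^{d\times d}:\rank A\le r,\ \|A\|_\op\le1\},\\
\cG&:=\{g_{\phi,A}(x,y)=\phi(x^\top Ay):\phi\in\Phi,\ A\in\cA_d(r)\}.
\end{align*}
\end{definition}
Any other bound on $\|A\|_\op$ can be absorbed into $L$. \citet{zucker25} also require $\rank A\ge2$, which does not change the minimax risk. Indeed, that subclass is uniformly dense in $\cG$, and by (B2) and Pinsker's inequality the risk of a bounded estimator is continuous in $g_\star$. We study
\[
\fR_M(P):=\inf_{\widehat g}\sup_{g_\star\in\cG}\E\|\widehat g-g_\star\|_{L^2_\rho}^2,
\qquad
\fR_M(\bs):=\sup_{P\in\cP_d(\bs)}\fR_M(P).
\]

\begin{definition}[Effective dimension and rate]
For $0<t\le1$, set
\begin{gather*}
\kappa(t):=\sum_{k\le r:\ s_k>t}s_k^2,\qquad
H(t):=\min\Big\{\frac rt,\frac{\kappa(t)}{t^2}\Big\},\\
\psi_M:=\inf_{0<t\le1}\Big\{t+\frac{H(t)}M\Big\}.
\end{gather*}
\end{definition}
The function $H$ is nonincreasing, $H(1)=0$, and $H(t)\ge1/t$ for $t<1$. Hence
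\begin{equation}\label{eq:range}
M^{-1/2}\le\psi_M\le\min\{1,2\sqrt{r/M}\}.
\end{equation}
Since $r/t\ge r$, and since $s_r>t$ implies $\kappa(t)>rt^2$, we also have
\begin{equation}\label{eq:fullsum}
H(t)<r\quad\Longrightarrow\quad H(t)=t^{-2}\sum_{k\ge1:\ s_k>t}s_k^2.
\end{equation}

\section{Upper bound}
Write $\|A\|_\rho^2:=\int(x^\top Ay)^2\,d\rho$. Let $\Phi_M\subset\Phi$ be a smallest $M^{-\beta/(2\beta+1)}$-net in the uniform norm. For a finite set $\cN\subset\cA_d(r)$, we use the estimator
\begin{equation}\label{eq:est}
\widehat g\in\argmin_{g_{\phi,A}:\ \phi\in\Phi_M,\ A\in\cN}\ \sum_{m=1}^M\big|Y^m-R_{g_{\phi,A}}[X^m]\big|^2.
\end{equation}
The results of this section are proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Assume \textup{(B1)}. For every profile $\bs$ and every $P\in\cP_d(\bs)$, there is a set $\cN$ for which \eqref{eq:est} satisfies
\[
\sup_{g_\star\in\cG}\E\|\widehat g-g_\star\|^2_{L^2_\rho}
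\le CN\Big[\np+\min\Big\{\frac{rd\log(eM)}M,\ \psi_M\Big\}\Big].
\]
\end{theorem}

Here $\cN$ may depend on $P$. It can instead be built from half of the sample.

\begin{theorem}[Unknown token law]\label{thm:unknown}
Assume \textup{(B1)} and $M\ge2$. For every profile $\bs$, there is a single estimator such that
\[
\sup_{P\in\cP_d(\bs)}\sup_{g_\star\in\cG}\E\|\widehat g-g_\star\|^2_{L^2_\rho}
\le CN\Big[\np+\log(eM)\min\Big\{\frac{rd}M,\ \psi_M\Big\}\Big].
\]
\end{theorem}

\begin{remark}
The factor $N$ is the inverse coercivity constant, as in \citet{zucker25,zucker26}. Theorem \ref{thm:long} shows that it cannot be replaced by a constant. We make no claim of computational efficiency.
\end{remark}

The proof has to overcome three obstacles.
\begin{enumerate}[leftmargin=8mm]
\item \emph{Uniform covering numbers do not see dependence.} We therefore cover the matrices in the population seminorm $\|\cdot\|_\rho$.
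\item \emph{The class has Frobenius radius $\sqrt r$.} We multiply $A$ on both sides by the fourth root of a regularized second-moment matrix. This reduces the radius to $\sqrt2$, and the resulting quadratic form is still controlled by the canonical correlations.
\item \emph{The measure $\rho$ may be very far from $\mu\otimes\mu$.} We control the correlations above $t$ in Hilbert--Schmidt norm. Those below $t$, however numerous, are controlled by $\|A\|_\op$.
\end{enumerate}
The outcome is the following entropy bound.

\begin{lemma}[Packing numbers]\label{lem:pack}
Let $P\in\cP_d(\bs)$ and $0<t\le1$. A subset of $\cA_d(r)$ whose distinct elements satisfy $\|A-A'\|_\rho^2>16t$ has at most $e^{H(t)}$ elements.
\end{lemma}

\section{Lower bound}
For each profile we need a token law that exposes $H(t)$ parameters. The natural choice gives the $k$-th topic its own $s_k/t$ orthogonal directions, on which $A$ is free. The difficulty is that these blocks may have total size far above $r$. We then let the topics overlap, in a way that creates no large canonical correlation. The proofs are in Appendix \ref{app:lower}.

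We first reduce the problem to a finite vocabulary. A \emph{label model} consists of variables $U_1,\dots,U_N\in[n]$ that are i.i.d.\ given a topic $Z$. Its canonical correlations are defined as for tokens, and $\pi$ denotes the law of $(U_1,U_2)$.

\begin{definition}[Hard family]
A hard family of scale $\tau\in(0,1]$ consists of a label model with $n\le d-1$ and canonical correlations bounded by $\bs$, a nonempty set $E\subset[n]^2$, weights $\Delta_e>0$ for $e\in E$, and a matrix $B\in\cA_n(r)$ that is a function of a standard Gaussian vector $\xi\in\R^E$, such that:
\begin{enumerate}[label=$(\mathrm{D\arabic*})$]
\item $\E\sum_{e\in E}(\sqrt{\Delta_e}B_e-\xi_e)^2\le|E|/16$;
\item $\pi(e)/\Delta_e\ge10^{-6}\,\tau/|E|$ for every $e\in E$;
\item $\E\sum_{e\in[n]^2}\pi(e)B_e^2\le5\tau$.
\end{enumerate}
\end{definition}

The first two conditions turn an accurate estimate of the interaction into an accurate estimate of $\xi$. The third limits the information that the data carry about $\xi$.

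\begin{lemma}\label{lem:reduce}
Assume \textup{(B2)}. If a hard family of scale $\tau$ exists, then $\fR_M(\bs)\ge c\min\{\tau,|E|/M\}$.
\end{lemma}

\begin{lemma}\label{lem:construct}
For every profile and every $0<t<1$, there is a hard family with $\tau\ge t$ and $|E|\ge\min\{rd,H(t)\}/6400$.
\end{lemma}

These lemmas give the converse to Theorem \ref{thm:upper}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Assume \textup{(B2)}. For all $M\ge1$, $N\ge2$, $2\le r\le d$ and every profile,
\[
\fR_M(\bs)\ge c\Big[\np+\min\Big\{\frac{rd}M,\ \psi_M\Big\}\Big].
\]
\end{theorem}

Dependence has a second effect, which appears in long sequences. Averaging shrinks the contribution of a centered interaction as $N$ grows, whereas the contribution of the topic persists. If topics do not repeat in the sample, the unknown topic effects eventually hide the centered interaction.

\begin{theorem}[Long contexts]\label{thm:long}
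Let $r=2$, and assume \textup{(B2)} with the same $c_\eta$ for all $N$. For every $M\ge1$ and $\varepsilon>0$, there are a dimension $d$ and a mixture $P$ of i.i.d.\ token laws, satisfying Assumption \ref{as:data} and not depending on $N$, such that
\[
\sum_{k\ge2}s_k(P)\le\varepsilon
\qquad\text{and}\qquad
\liminf_{N\to\infty}\fR_M(P)\ge c.
\]
The constant $c$ does not depend on $M$ or $\varepsilon$.
\end{theorem}
For the same law and $N=2$, Theorem \ref{thm:upper} and \eqref{eq:range} give $\fR_M(P)\le CM^{-1/2}$ under (B1).

\section{Explicit rates}
In this section Assumption \ref{as:noise} holds, $N$ is fixed, and the constants in $\asymp$ may depend on $N$. Theorems \ref{thm:upper} and \ref{thm:lower}, together with \eqref{eq:range}, give
\begin{equation}\label{eq:sharp}
\fR_M(\bs)\asymp\psi_M\qquad\text{whenever }d\ge\sqrt{M/r}.
\end{equation}
For unrestricted dependence, $s_k\equiv1$, this rate is $\min\{1,\sqrt{r/M}\}$. The theorems also show that, for every profile, the rate $\np$ holds when $rd\log(eM)=O(M^{1/(2\beta+1)})$ and fails when $rd/M^{1/(2\beta+1)}\to\infty$.

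Now let $\fR_M^\infty(\bs)$ be the supremum of $\fR_M(\bs)$ over all $2\le r\le d$.

\begin{corollary}\label{cor:rates}
For every profile,
\[
\fR_M^\infty(\bs)\asymp\psi_M^\infty:=\inf_{0<t\le1}\Big\{t+\frac1{Mt^2}\sum_{k:\ s_k>t}s_k^2\Big\}.
\]
In particular:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\fR^\infty_M(\bs)\to0$ if and only if $s_k\to0$.
\item $\fR^\infty_M(\bs)$ has the order $M^{-1/3}$ of the independent profile $(1,0,0,\dots)$ if and only if $\sum_ks_k^2<\infty$.
\item For the $K$-topic profile $s_k=\mathbf 1_{\{k\le K\}}$, the rate is $\min\{1,(K/M)^{1/3}\}$.
\item For $s_k=k^{-a}$ and $M\ge2$, with constants depending on $a$,
\[
\fR_M^\infty(\bs)\asymp
\begin{cases}
M^{-a/(a+1)},&0<a<1/2,\\
(\log M/M)^{1/3},&a=1/2,\\
M^{-1/3},&a>1/2.
\end{cases}
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We always have $\psi_M\le\psi^\infty_M\le1$. If $r\ge M$, then \eqref{eq:fullsum} applies whenever $t+H(t)/M<1$, so $\psi_M=\psi_M^\infty$. The formula now follows from Theorem \ref{thm:upper}, \eqref{eq:range} and \eqref{eq:sharp}.

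The sum in the formula is finite for $t>\lim s_k$ and infinite for $t<\lim s_k$. Hence $\psi_M^\infty\to\lim s_k$, which proves (i). The sum is at least $1$ for $t<1$ and increases to $\sum_ks_k^2$ as $t\downarrow0$, which proves (ii). In (iii) it equals $K$ for $t<1$. In (iv), for $t\le1/2$, it has order $t^{2-1/a}$, $\log(1/t)$ and $1$ in the three cases. Optimizing over $t$ gives the stated rates.
\end{proof}

\section{Conclusions}
Once the embedding dimension reaches $\sqrt{M/r}$, the worst-case rate for an attention-style interaction no longer depends on the smoothness $\beta\ge1$ or on the dimension. It is determined by the rank and by the first $r$ canonical correlations of the tokens. These correlations are a property of the unlabeled data, and no token-wise embedding can increase them.

Our lower bounds are worst-case over laws with a given profile, and a particular embedding may be easier. We have not determined the logarithmic factor in the term $rd/M$, the sharp dependence on $N$, or the rate for $\beta<1$. Whether an efficient algorithm attains $\psi_M$ is also open.

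\appendix
\section{Appendix: upper bound proofs}\label{app:upper}
We begin with the identity behind the coercivity lemma of \citet{zucker25}. Expanding the square and using (A1) gives, for $g\in L^2_\rho$,
\begin{equation}\label{eq:coer}
\frac1N\E|R_g[X]|^2=\frac{\|g\|_{L^2_\rho}^2}{N-1}+\frac{N-2}{N-1}\,\E\big(\E[g(X_1,X_2)\mid X_1,Z]\big)^2.
\end{equation}
The right side lies between $\|g\|_{L^2_\rho}^2/(N-1)$ and $\|g\|_{L^2_\rho}^2$.

\subsection{Proof of the packing bound}
\begin{proof}[Proof of Lemma \ref{lem:pack}]
\textbf{Step 1: Spectral decomposition.}
The quadratic forms in $x$ make up a finite-dimensional subspace of $L^2_\mu$. Let $(f_k)$ be an orthonormal eigenbasis of the compression of $S$ to this subspace, with eigenvalues $\sigma_1\ge\sigma_2\ge\dots\ge0$. The min--max principle gives $\sigma_k\le s_k$. Put $G_k=\int f_k(x)\,xx^\top d\mu$. Then $xx^\top=\sum_kf_k(x)G_k$ almost everywhere, and $\sum_k\|G_k\|_F^2=\E|X_1|^4\le1$.

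Since $(x^\top Dy)^2=\Tr(xx^\top Dyy^\top D^\top)$ and $\E f_k(X_1)f_l(X_2)=\sigma_k\delta_{kl}$, every matrix $D$ satisfies
\begin{equation}\label{eq:split}
\|D\|_\rho^2=\sum_k\sigma_k\Tr(G_kDG_kD^\top)
\le t\|D\|_\op^2+\sum_{\sigma_k>t}\sigma_k\Tr(G_kDG_kD^\top).
\end{equation}
The inequality uses $|\Tr(G_kDG_kD^\top)|\le\|D\|_\op^2\|G_k\|_F^2$.

\medskip\noindent\textbf{Step 2: Change of coordinates.}
Let $\Sigma=\E X_1X_1^\top$, so that $\Tr\Sigma\le1$, and let $W=\Sigma+I/r$. Work in an orthonormal eigenbasis of $W$, with eigenvalues $\lambda_i$. Define
\[
\tilde x=W^{-1/4}x,\qquad \tilde A=W^{1/4}AW^{1/4},\qquad F_k=W^{-1/4}G_kW^{-1/4}.
\]
Then $|\tilde x|^4\le r$ and $\tilde x\tilde x^\top=\sum_kf_k(x)F_k$. For $A\in\cA_d(r)$,
\begin{equation}\label{eq:radius}
\|\tilde A\|_F^2=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,A_{ij}^2
\le\tfrac12\Tr\big(W(AA^\top+A^\top A)\big)\le\Tr\Sigma+\frac{\|A\|_F^2}r\le2.
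\end{equation}

We claim that the Gram matrix $T_{kl}=\langle F_k,F_l\rangle$ satisfies
\begin{equation}\label{eq:gram}
0\preceq T\preceq I,\qquad\Tr T\le r.
\end{equation}
The trace equals $\int|\tilde x|^4d\mu\le r$. For the norm, take any matrix $B$ and set
\[
B'_{ij}=\frac{(\lambda_i\lambda_j)^{-1/4}}{\lambda_i^{-1/2}+\lambda_j^{-1/2}}\,B_{ij}.
\]
Then $\|B'\|_F\le\|B\|_F/2$ and
\[
\tilde x^\top B\tilde x=x^\top W^{-1/2}B'x+x^\top B'W^{-1/2}x.
\]
Each term on the right has $L^2_\mu$ norm at most $\|B'\|_F$, because $|x|\le1$ and $W^{-1/2}\Sigma W^{-1/2}\preceq I$. Therefore
\[
\sum_k\langle F_k,B\rangle^2=\int(\tilde x^\top B\tilde x)^2d\mu\le\|B\|_F^2,
\]
which proves $T\preceq I$.

\medskip\noindent\textbf{Step 3: Trace and Hilbert--Schmidt bounds.}
Define self-adjoint operators on $\R^{d\times d}$ by
\[
\Gamma B=\sum_k\sigma_kF_kBF_k,\qquad\Gamma_tB=\sum_{\sigma_k>t}\sigma_kF_kBF_k.
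\]
Then \eqref{eq:split} reads
\begin{equation}\label{eq:split2}
\|D\|_\rho^2=\langle\tilde D,\Gamma\tilde D\rangle\le t\|D\|_\op^2+\langle\tilde D,\Gamma_t\tilde D\rangle.
\end{equation}
In particular $\Gamma\succeq0$, and $\Tr\Gamma=\sum_k\sigma_k(\Tr F_k)^2\le\int|\tilde x|^4d\mu\le r$. Using $2\sigma_k\sigma_l\le\sigma_k^2+\sigma_l^2$ and $T^2\preceq T$, we also get
\[
\|\Gamma_t\|_{\mathrm{HS}}^2=\sum_{\sigma_k,\sigma_l>t}\sigma_k\sigma_lT_{kl}^2
\le\sum_{\sigma_k>t}\sigma_k^2(T^2)_{kk}
\le\sum_{\sigma_k>t}\sigma_k^2T_{kk}\le\kappa(t).
\]
For the last inequality, \eqref{eq:gram} shows that the weights $T_{kk}$ lie in $[0,1]$ and sum to at most $r$. The weighted sum is therefore at most $\sum_{k\le r:\,\sigma_k>t}\sigma_k^2$.

\medskip\noindent\textbf{Step 4: Volume comparison.}
Let $\cN$ be a set as in the lemma. Let $\Lambda$ be either $\Gamma$ or $\Gamma_t$, with eigenvalues $\gamma_i$ and orthonormal eigenvectors $e_i$. If $D$ is the difference of two distinct elements of $\cN$, then $\|D\|_\op\le2$, so \eqref{eq:split2} gives $\langle\tilde D,\Lambda\tilde D\rangle>12t$. By \eqref{eq:radius}, the eigenvalues $\gamma_i\le t$ contribute at most $8t$ to this form. Hence the points
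\[
\big(\sqrt{\gamma_i}\,\langle\tilde A,e_i\rangle\big)_{i:\,\gamma_i>t},\qquad A\in\cN,
\]
are more than $2\sqrt t$ apart. They lie in the ellipsoid with semi-axes $\sqrt{2\gamma_i}$. The balls of radius $\sqrt t$ around them are disjoint and lie in the ellipsoid with semi-axes $(1+\sqrt2)\sqrt{\gamma_i}$. Comparing volumes gives
\[
\log|\cN|\le\sum_{\gamma_i>t}\log\big((1+\sqrt2)\sqrt{\gamma_i/t}\,\big)\le\sum_{\gamma_i>t}\frac{\gamma_i}t.
\]
For $\Lambda=\Gamma$ the last sum is at most $r/t$. For $\Lambda=\Gamma_t$ it is at most $\sum_i\gamma_i^2/t^2\le\kappa(t)/t^2$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:unknown}}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1: Least squares over a finite class.}
For $g\in\cG$, put $b_i=R_{g-g_\star}[X]_i$ and $\ell_g=\frac1N\sum_i(b_i^2-2\eta_ib_i)$. Let $\mathcal L(g)=\E\ell_g=\frac1N\sum_i\E b_i^2$. The estimator minimizes the sample mean $\bar\ell_g$ over a class $\mathcal F$ with at most $|\Phi_M||\cN|$ elements.

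We have $|b_i|\le2B_\phi$ and $|b_i^2-2\eta_ib_i|\le2|b_i|(B_\phi+|\eta_i|)$. Apply Jensen's inequality to the average over $i$, and then use $e^u\le1+u+u^2e^{|u|}$. By (B1) and the independence of $\eta$ and $X$, for $0<\nu\le1$,
\[
\E e^{-\nu\ell_g}\le1-\nu\mathcal L(g)+C\nu^2\mathcal L(g).
\]
For a small constant $\nu$ this is at most $e^{-\nu\mathcal L(g)/2}$. Thus $\E\exp\{\nu M(\mathcal L(g)/2-\bar\ell_g)\}\le1$, and consequently
\[
\E\max_{g\in\mathcal F}\big(\mathcal L(g)/2-\bar\ell_g\big)\le\frac{\log|\mathcal F|}{\nu M}.
\]
Since $\E\bar\ell_{\widehat g}\le\min_{\mathcal F}\mathcal L$, we obtain $\E\mathcal L(\widehat g)\le2\min_{\mathcal F}\mathcal L+C\log|\mathcal F|/M$.

The entropy of H\"older classes gives $\log|\Phi_M|\le CM^{1/(2\beta+1)}$ \citep{kt}. Every $\phi\in\Phi$ is $C$-Lipschitz, since $\beta\ge1$ and $\|\phi\|_\infty\le B_\phi$. With \eqref{eq:coer}, it follows that
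\begin{equation}\label{eq:oracle}
\E\|\widehat g-g_\star\|_{L^2_\rho}^2\le CN\Big[\np+\min_{A\in\cN}\|A-A_\star\|_\rho^2+\frac{\log|\cN|}M\Big].
\end{equation}

\noindent\textbf{Step 2: Choice of the matrices.}
Let $\cN$ be a maximal set as in Lemma \ref{lem:pack}. The last two terms in \eqref{eq:oracle} then sum to at most $16t+H(t)/M$, which is at most $32\psi_M$ for a suitable $t$.

Alternatively, write $A=QK^\top$ with $Q,K$ in the operator-norm unit ball of $\R^{d\times r}$. This ball has an $M^{-1/2}$-net with at most $(3\sqrt M)^{rd}$ elements. Products of net elements approximate every $A\in\cA_d(r)$ within $2M^{-1/2}$ in operator norm. For this choice of $\cN$, the two terms sum to at most $Crd\log(eM)/M$. We take the better of the two choices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
The second choice of $\cN$ above does not use $P$. It remains to attain $\psi_{M'}\le\log(eM)\psi_M$, where $M'=M/\log(eM)$. Set $t=\min\{1,2\psi_{M'}\}$. By monotonicity of $H$ and \eqref{eq:range}, we have $H(t)\le M't$ and $M't\ge1$. Let $q=\min\{r,\lceil M't\rceil\}$.

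\medskip\noindent\textbf{Step 1: Reduction of the rank.}
We show that some $A\in\cA_d(q)$ satisfies $\|A_\star-A\|_\rho^2\le2t$. This is trivial if $q=r$. Otherwise $H(t)\le q<r$, and \eqref{eq:fullsum} gives $\sum_{\sigma_k>t}\sigma_k^2\le qt^2$. Let $\Pi$ project onto the top $q$ eigenvectors of $\Sigma$. Put $A=A_\star\Pi$ and $D=A_\star-A$. Then $\|D\|_\op\le1$ and $D\Sigma D^\top\preceq I/q$, so
\[
\iint(x^\top Dy)^4\,d\mu\,d\mu\le\iint(x^\top Dy)^2\,d\mu\,d\mu=\Tr(\Sigma D\Sigma D^\top)\le1/q.
\]
The numbers $\Tr(G_kDG_kD^\top)$ are the coefficients of $(x^\top Dy)^2$ along the orthonormal system $f_k(x)f_k(y)$ in $L^2_{\mu\otimes\mu}$. The Cauchy--Schwarz and Bessel inequalities in \eqref{eq:split} give $\|D\|_\rho^2\le t+\sqrt{qt^2}\sqrt{1/q}=2t$.

\medskip\noindent\textbf{Step 2: An empirical packing.}
We use the following consequence of \citet[Lemma 1]{oliveira}. If $y_1,\dots,y_n$ are i.i.d.\ vectors with $|y_1|\le R$ and $\E y_1y_1^\top\preceq I$, then, for a universal $c>0$,
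\[
\mathbb P\Big(\Big\|\frac1n\sum_my_my_m^\top-\E y_1y_1^\top\Big\|_\op>\frac12\Big)\le4n^2e^{-cn/R^2}.
\]
Take $n=\lfloor M/2\rfloor$, $z_m=X_1^m\otimes X_2^m$ and $y_m=(\E z_1z_1^\top+\lambda I)^{-1/2}z_m$, where $\lambda=C_1/M'$. Then $R^2=1/\lambda$ is admissible. Write $\|D\|_n^2=\frac1n\sum_{m\le n}((X_1^m)^\top DX_2^m)^2$. If $C_1$ is large, then with probability at least $1-1/M$ every difference $D$ of two elements of $\cA_d(q)$ satisfies
\[
\big|\|D\|_n^2-\|D\|_\rho^2\big|\le\tfrac12\|D\|_\rho^2+\tfrac\lambda2\|D\|_F^2\le\tfrac12\|D\|_\rho^2+4C_1t.
\]
Here we used $\|D\|_F^2\le4q\le8M't$.

Let $\cN\subset\cA_d(q)$ be a maximal set with $\|A-A'\|_n^2>(24+4C_1)t$ for distinct elements, chosen greedily along a fixed dense sequence. On the event above, Lemma \ref{lem:pack} gives $\log|\cN|\le H(t)\le Mt$. Maximality and Step 1 give $\min_{A\in\cN}\|A-A_\star\|_\rho^2\le Ct$. Compute \eqref{eq:est} on the remaining sequences, and apply \eqref{eq:oracle} conditionally on the first $n$. The exceptional event adds at most $4B_\phi^2/M$ to the risk.
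\end{proof}

\section{Appendix: lower bound proofs}\label{app:lower}
We first embed labels in the cube. The cosine vectors
\[
w_u(j)=\sqrt{2/d}\,\cos\big(\pi u(j-\tfrac12)/d\big),\qquad u\in[d-1],\ j\in[d],
\]
are orthonormal and orthogonal to $\one$. Given labels $U_i$, signs $\epsilon_i$ and $0<\delta\le1/8$, define
\begin{equation}\label{eq:embed}
X_i=\frac{\one}{2\sqrt d}+\frac{\epsilon_i}4w_{U_i}+\delta\zeta_i.
\end{equation}
The $\zeta_i$ are i.i.d., independent of everything else, with a continuous even density supported in $[-1,1]^d/\sqrt d$. Then $X_i\in\mathcal C_d$ and (A2) holds. Unless stated otherwise, the signs are independent and uniform.

The embedding does not increase canonical correlations. Indeed, the map $f\mapsto\E[f(X_1)\mid U_1]$ is a contraction and preserves the right side of \eqref{eq:S}, and taking preimages does not increase codimension.

Let $\mathbb P_g$ be the law of the sample. By (B2) and \eqref{eq:coer}, if $\E[(g-g')(X_1,X_2)\mid X_1,Z]=0$, then
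\begin{equation}\label{eq:KL}
\KL(\mathbb P_g,\mathbb P_{g'})\le c_\eta M\,\E|R_{g-g'}[X]|^2\le2c_\eta M\|g-g'\|_{L^2_\rho}^2.
\end{equation}

\subsection{Hard families}
\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Use \eqref{eq:embed} with $\delta=\min\{1/8,\sqrt\tau\}$. For $0<\alpha\le\min\{L,B_\phi\}/16$, the function
\[
g_B(x,y)=16\alpha\sum_{u,v}B_{uv}(w_u^\top x)(w_v^\top y)
\]
belongs to $\cG$. For fixed $B$ it satisfies
\begin{gather*}
\E[g_B(X_1,X_2)\mid X_1,Z]=0,\qquad
\E[\epsilon_1\epsilon_2\,g_B(X_1,X_2)\mid U_1,U_2]=\alpha B_{U_1U_2},\\
|g_B(X_1,X_2)-\alpha\epsilon_1\epsilon_2B_{U_1U_2}|\le10\alpha\delta.
\end{gather*}
Draw $\xi$ and generate the sample from $g_{B(\xi)}$. By \eqref{eq:KL} and (D3), the mutual information $\mathcal I$ between $\xi$ and the sample obeys
\[
\mathcal I\le\E\,\KL(\mathbb P_{g_B},\mathbb P_0)\le CM\alpha^2\tau.
\]
Choose $\alpha^2=c\min\{1,|E|/(M\tau)\}$ with $c$ small, so that $\mathcal I\le|E|/2$. The Gaussian rate--distortion bound \citep[Chapter 10]{cover} states that every estimator $\widehat\xi$ satisfies $\E|\widehat\xi-\xi|^2\ge|E|\exp(-2\mathcal I/|E|)$. By (D1) and the triangle inequality,
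\[
\E\sum_{e\in E}\big(\widehat\xi_e-\sqrt{\Delta_e}B_e\big)^2\ge\big(\exp(-\tfrac12)-\tfrac14\big)^2|E|\ge|E|/9.
\]
Given $\widehat g$, define
\[
\widehat\xi_e=\alpha^{-1}\sqrt{\Delta_e}\;\E\big[\epsilon_1\epsilon_2\,\widehat g(X_1,X_2)\mid(U_1,U_2)=e\big],
\]
where the expectation is over a fresh pair of tokens. Jensen's inequality and (D2) give
\[
\E\|\widehat g-g_B\|_{L^2_\rho}^2\ge\alpha^2\,\E\sum_{e\in E}\frac{\pi(e)}{\Delta_e}\big(\widehat\xi_e-\sqrt{\Delta_e}B_e\big)^2\ge c\alpha^2\tau.\qedhere
\]
\end{proof}

The matrices in all our hard families come from the next lemma.

\begin{lemma}[Truncated Gaussian matrices]\label{lem:clip}
Suppose that $E\subset[n]^2$ has at most $\Delta/3$ elements in each row and each column. Let $\Xi$ have independent standard Gaussian entries $\xi_e$ on $E$ and zeros elsewhere. Let $B$ be obtained from $\Xi/\sqrt\Delta$ by truncating its singular values at $1$. Then $\|B\|_\op\le1$, $\rank B=\rank\Xi$, and
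\[
\E\|\sqrt\Delta B-\Xi\|_F^2\le|E|/16,\qquad\E B_e^2\le1/\Delta\quad\text{for all }e\in[n]^2.
\]
\end{lemma}
\begin{proof}
By Wick's formula, $\E\Tr[(\Xi\Xi^\top)^2]$ equals $|E|$ plus the sum of the squared row and column counts of $E$. It is therefore at most $\Delta|E|$. Each singular value $s$ of $\Xi$ satisfies $(s-\sqrt\Delta)_+^2\le s^4/(16\Delta)$, which gives the first bound.

Truncation is the Frobenius projection onto the operator-norm unit ball, so it is odd and $1$-Lipschitz. Thus $B_e$ is a centered $\Delta^{-1/2}$-Lipschitz function of $\xi$. The Gaussian Poincar\'e inequality gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:construct}]
In each construction, (D1) follows directly from Lemma \ref{lem:clip}.

\medskip\noindent\textbf{Step 1: The case $H(t)\le4/t^2$.}
Let $n=\min\{d-1,\lfloor1/t\rfloor\}$ and $q=\min\{r,n\}$. Draw the labels independently from the equal mixture of the uniform laws on $[q]$ and $[n]$. Apply Lemma \ref{lem:clip} with $E=[q]\times[n]$ and $\Delta=3n$. Then $\rank B\le r$, and $\pi(e)\ge1/(4|E|)$ on $E$. Hence (D2) and (D3) hold with $\tau=1/n\ge t$. Finally,
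\[
|E|=qn\ge\tfrac14\min\{rd,\ r/t,\ t^{-2}\}\ge\tfrac1{16}\min\{rd,H(t)\}.
\]

\noindent\textbf{Step 2: Topic sizes when $H(t)>4/t^2$.}
Now $rt>4$ and $\kappa(t)>4$. Set $n=r-1$ and $\tau=t$. Then $nt>2$, and the rank constraint holds for every $n\times n$ matrix. For those $z\in[n]$ with $s_{z+1}>t$, let $m_z=\lfloor s_{z+1}/t\rfloor$. These numbers satisfy
\[
1\le m_z\le1/t,\qquad\sum_zm_z^2\ge\frac{\kappa(t)-1}{4t^2}\ge\frac{\kappa(t)}{8t^2}.
\]
Keep the longest initial segment of indices for which $h:=\sum m_z^2\le n/t$. Each term is at most $t^{-2}\le n/(2t)$, so
\[
h\ge\min\Big\{\frac{\kappa(t)}{8t^2},\frac n{2t}\Big\}\ge\frac{H(t)}8.
\]
Put $\bar m=h/n\le1/t$. Call a retained index \emph{large} if $m_z>\bar m$, and \emph{small} otherwise. One of these two groups, denoted by $J$, satisfies $h_J:=\sum_{z\in J}m_z^2\ge h/2$. From now on, sums over $z$ run over $J$.

In both cases, topic $z\in J$ will have the uniform law $\mu_z$ on a set $V_z\subset[n]$ of size $m_z$. It will occur with probability $p_z=tm_za_z/8$, for weights $a_z$ to be chosen. A background topic with law $\mu_0$ takes the remaining probability. We will arrange that
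\begin{equation}\label{eq:frame}
\sum_zp_z\le\frac18,\qquad
\sum_za_z\,\mu_z(f)^2\le4\mu_0(f^2)\quad\text{whenever }\mu_0(f)=0.
\end{equation}
This bounds the canonical correlations as required. Indeed, fix $k\ge1$ and impose the constraints $\mu_0(f)=0$ and $\mu_z(f)=0$ for $z<k$. There are at most $k$ of them. Since $tm_z\le s_{k+1}$ for $z\ge k$, \eqref{eq:S} and \eqref{eq:frame} give
\[
\langle f,Sf\rangle=\sum_{z\ge k}p_z\,\mu_z(f)^2\le\tfrac12s_{k+1}\,\mu_0(f^2)\le s_{k+1}\,\E f(U_1)^2.
\]

\noindent\textbf{Step 3: Large topics on disjoint blocks.}
Suppose that $J$ is the group of large indices. Then $\sum_zm_z\le h/\bar m=n$, so we can choose the sets $V_z$ disjoint. Take $a_z=m_z^2/h_J$ and $\mu_0=\sum_za_z\mu_z$. Condition \eqref{eq:frame} follows from $tm_z\le1$ and Jensen's inequality.

Let $E=\bigcup_zV_z\times V_z$, so that $|E|=h_J\ge H(t)/16>1/(4t^2)$. Let $B$ be block diagonal, with the block on $V_z$ given by Lemma \ref{lem:clip} with $\Delta=3m_z$. On this block,
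\[
\frac{\pi(e)}{\Delta_e}\ge\frac{p_z}{3m_z^3}=\frac t{24|E|},
\]
which gives (D2). Since $\pi(V_z\times V_z)\le p_z+a_z^2$, we also obtain (D3):
\[
\E\sum_e\pi(e)B_e^2\le\sum_z\frac{p_z+a_z^2}{3m_z}\le\frac t{24}+\frac1{3th_J}\le2t.
\]

\noindent\textbf{Step 4: Small topics on overlapping sets.}
Suppose that $J$ is the group of small indices. We use \citet[Theorem 1.4]{mss}: if independent, finitely supported random vectors satisfy $\sum\E v_zv_z^\top=I$ and $\E|v_z|^2\le1$, then $\|\sum v_zv_z^\top\|_\op\le4$ with positive probability. The same holds when $\sum\E v_zv_z^\top\preceq I$, as one sees by adding deterministic vectors.

Choose the sets $V_z$ independently and uniformly among the subsets of $[n]$ of size $m_z$, and put
\[
v_z=m_z^{-1/2}\Big(\one_{V_z}-\frac{m_z}n\one\Big).
\]
Then $v_z\perp\one$ and $|v_z|^2=1-m_z/n$. By permutation symmetry,
\[
\E v_zv_z^\top=\frac{1-m_z/n}{n-1}\Big(I-\frac{\one\one^\top}n\Big)\preceq\frac In.
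\]
Since $|J|\le n$, we can fix the sets so that
\begin{equation}\label{eq:bessel}
\Big\|\sum_zv_zv_z^\top\Big\|_\op\le4.
\end{equation}
Let $\mu_0$ be uniform on $[n]$, and let $a_z=m_z/n$. Then $\sum_zp_z\le t\bar m/8\le1/8$. If $\mu_0(f)=0$, then $a_z\mu_z(f)^2=(v_z^\top f)^2/n$. Thus \eqref{eq:bessel} gives \eqref{eq:frame}.

\medskip\noindent\textbf{Step 5: Many distinct pairs survive the overlaps.}
Continue with the sets of Step 4, and let $Q=\sum_z\one_{V_z}\one_{V_z}^\top$. Its entries are nonnegative integers with sum $h_J$, and
\begin{equation}\label{eq:pi}
\frac{tQ_e}{8n}\le\pi(e)\le\frac{tQ_e}{8n}+\frac1{n^2}.
\end{equation}
The vector of row sums is $b=Q\one=\sum_zm_z^{3/2}v_z+(h_J/n)\one$. By \eqref{eq:bessel} and $m_z\le\bar m$,
\[
|b|^2\le4\sum_zm_z^3+\frac{h_J^2}n\le5\bar mh_J.
\]
Hence the rows with $b_u>20\bar m$ carry total mass at most $h_J/4$. The same holds for columns, since $Q$ is symmetric. The set
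\[
E=\{(u,v):Q_{uv}\ge1,\ b_u\le20\bar m,\ b_v\le20\bar m\}
\]
therefore satisfies $\sum_{e\in E}Q_e\ge h_J/2$. Next,
\[
0\preceq Q\preceq2\sum_zm_zv_zv_z^\top+\frac{2h_J}{n^2}\one\one^\top.
\]
By \eqref{eq:bessel} and $h_J\le n/t\le n^2$, this gives $\|Q\|_F\le8\sqrt{h_J}+2h_J/n\le10\sqrt{h_J}$. The Cauchy--Schwarz inequality now yields
\[
|E|\ge\frac{(h_J/2)^2}{\|Q\|_F^2}\ge\frac{h_J}{400}\ge\frac h{800}\ge\frac{H(t)}{6400}.
\]
Each row and column of $E$ has at most $20\bar m$ elements, so Lemma \ref{lem:clip} applies with $\Delta=60\bar m$. By \eqref{eq:pi}, $\pi(e)/\Delta\ge t/(480h)\ge10^{-6}t/|E|$ on $E$, which is (D2). Finally, $\|B\|_F^2\le n$, so
\[
\E\sum_e\pi(e)B_e^2\le\frac{th_J}{8n\Delta}+\frac1n\le t.
\]
This gives (D3).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:long}}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to bound the risk below by each of the two terms.

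\medskip\noindent\textbf{Step 1: The matrix term.}
Take $t=\psi_M/2$. The definition of $\psi_M$ gives $H(t)\ge Mt$. By Lemmas \ref{lem:reduce} and \ref{lem:construct}, $\fR_M(\bs)\ge c\min\{rd/M,t\}$.

\medskip\noindent\textbf{Step 2: The activation term.}
This is the bump construction of \citet{zucker25}, symmetrized so that the constant does not depend on $N$ or $d$. In \eqref{eq:embed}, take $U_i=1$ and $\delta=1/8$, and let the $\epsilon_i$ be i.i.d.\ uniform on $[-1,1]$. The tokens are independent, so their law belongs to $\cP_d(\bs)$.

The variable $w_1^\top X_i$ is symmetric and supported in $[-3/8,3/8]$. Its density $p$ is at most $2$ and equals $2$ on $(-1/8,1/8)$. For $A=w_1w_1^\top$, the score $X_1^\top AX_2$ has density $u\mapsto\int p(v)p(u/v)|v|^{-1}dv$. This density is bounded above and below by universal positive constants on $I_0=[1/256,1/128]$.

Divide $I_0$ into $k=\lceil M^{1/(2\beta+1)}\rceil$ equal intervals. On each, place a rescaled copy of a fixed smooth bump, with height $c_1k^{-\beta}$, and extend it to an odd function. For small $c_1$, all $2^k$ subset sums belong to $\Phi$. The corresponding bump interactions have disjoint supports and squared $L^2_\rho$ norms of order $c_1^2k^{-2\beta-1}$. By oddness, \eqref{eq:KL} applies. Hence, for small $c_1$, hypotheses that differ in one bump have divergence at most $1$. Assouad's lemma \citep[Theorem 2.12]{tsybakov} shows that every estimator misidentifies a constant fraction of the bumps on average. The risk is therefore at least $ck^{-2\beta}$.
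\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
\textbf{Step 1: The token law.}
Take an integer $n\ge\max\{2,M^2,1/\varepsilon\}$ and $d=n+2$. Let $Z$ be uniform on $[n]$. The labels are i.i.d.\ and independent of $Z$, with mass $1/2$ at $n+1$ and mass $1/(2n)$ at each $u\in[n]$. Set $\epsilon_i=1$ if $U_i=Z$, and let $\epsilon_i$ be an independent uniform sign otherwise. Define $X_i$ by \eqref{eq:embed} with $\delta=1/16$.

As before, the canonical correlations of the tokens are at most those of the pairs $(U_i,\epsilon_i)$. Let $\nu_Z$ be the conditional law of such a pair. For $u\in[n]$ we have $\nu_Z(u,\pm1)=(1\pm\mathbf 1_{\{Z=u\}})/(4n)$, while $\nu_Z(n+1,\pm1)=1/4$. The trace of the co-occurrence operator of these pairs is $\sum_x\E[\nu_Z(x)^2]/\E\nu_Z(x)$. Therefore
\[
\sum_{k\ge2}s_k(P)\le\sum_x\frac{\operatorname{Var}\nu_Z(x)}{\E\nu_Z(x)}\le2n\cdot\frac1{4n^2}\le\varepsilon.
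\]

\noindent\textbf{Step 2: Two separated families.}
For $\theta=\pm1$ and $\xi\in\R^n$, put
\[
a_{\theta,\xi}=\theta w_{n+1}+\sum_{u\le n}\xi_uw_u,\qquad
g_{\theta,\xi}(x,y)=\alpha\,\frac{\one^\top x}{\sqrt d}\;a_{\theta,\xi}^\top y,
\]
where $\alpha=\min\{L,B_\phi\}/2$. For $|\xi|\le1$ these functions belong to $\cG$. We always have $\one^\top X_1/\sqrt d\ge1/4$. On the event $U_2=n+1$, and for $|\xi|,|\xi'|\le1$,
\[
|(a_{1,\xi}-a_{-1,\xi'})^\top X_2|\ge\tfrac12-2\sqrt2\,\delta\ge\tfrac14.
\]
Hence $\|g_{1,\xi}-g_{-1,\xi'}\|_{L^2_\rho}^2\ge\alpha^2/512$.

\medskip\noindent\textbf{Step 3: The families cannot be distinguished.}
Let $\mathbb Q_\theta$ be the law of the sample when $\xi$ is uniform on the unit ball. The $M$ topics $Z^m$ are distinct with probability at least $1-M^2/(2n)\ge1/2$. Condition on the topics and tokens, and work on this event. As $N\to\infty$, the sequence means satisfy, almost surely,
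\[
\bar X^m\longrightarrow\frac{\one}{2\sqrt d}+\frac{w_{Z^m}}{8n}.
\]
Thus $w_{n+1}^\top\bar X^m\to0$, while the $M\times n$ matrix $(w_u^\top\bar X^m)$ converges to a matrix of full row rank. For large $N$ there is consequently a vector $v\in\R^n$, depending only on the tokens, such that $v\to0$ and
\[
\sum_{u\le n}v_u\,w_u^\top\bar X^m=2\,w_{n+1}^\top\bar X^m\qquad\text{for all }m.
\]
Equivalently, $a_{1,\xi}^\top\bar X^m=a_{-1,\xi+v}^\top\bar X^m$ for all $m$ and $\xi$. Now
\[
R_{g_{\theta,\xi}}[X]_i=\alpha\,\frac{\one^\top X_i}{\sqrt d}\cdot\frac{N\,a_{\theta,\xi}^\top\bar X-a_{\theta,\xi}^\top X_i}{N-1}.
\]
For $|\xi|,|v|\le1$, the mean outputs under $(1,\xi)$ and $(-1,\xi+v)$ therefore differ by at most $C/N$ in each coordinate. By (B2), the divergence between the two conditional output laws is at most $CM/N\to0$. The total variation distance between the laws of $\xi$ and $\xi+v$ also tends to $0$. Pinsker's inequality and bounded convergence give
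\[
\limsup_{N\to\infty}\mathrm{TV}(\mathbb Q_1,\mathbb Q_{-1})\le\tfrac12.
\]
Every test of $\theta$ thus has average error at least $1/4-o(1)$. Apply this to the test that selects the family nearest to $\widehat g$. By Step 2, the squared loss is at least $\alpha^2/2048$ whenever this test errs, which proves the theorem.
\end{proof}

\end{document}
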